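# Duality of Multicommodity Multiroute Cuts and Flows: One Cost Scale at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract** In an undirected graph with edge capacities and $k$ source-sink pairs, an *$h$-route flow* sends traffic along $h$-tuples of edge-disjoint paths, and an *$h$-route cut* is an edge set that meets every such tuple. Kolman and Scheideler proved that for $h\le 3$ the minimum capacity of an $h$-route cut lies between $f/h$ and $O(\log^4 k\cdot f)$, where $f$ is the size of a maximum $h$-route flow. We give a short proof of their theorem that uses only linear programming duality and basic facts about single-commodity flows. The proof works for every $h$ and gives the upper bound $O(2^h\log^2 k\cdot f)$. For each fixed $h$ it also gives a polynomial-time $O(\log^2 k)$-approximation of the minimum $h$-route cut.

**Keywords** Multicommodity flow · Multiroute cut · Approximation algorithms · Duality

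## 1 Introduction

With one source and one sink, the largest flow and the smallest cut have the same value [7]. With $k$ source-sink pairs the two values may differ, but in undirected graphs only by a factor of $O(\log k)$. Garg, Vazirani and Yannakakis [8] proved this using the ball-growing method of Leighton and Rao [15].

The same comparison can be made for flows that must survive edge failures. For an integer $h\ge1$, sending one unit along each of $h$ edge-disjoint paths from a source to its sink gives an *elementary $h$-route flow*. Non-negative combinations of these are *$h$-route flows*. An edge set is an *$h$-route cut* if, once it is deleted, no source has $h$ edge-disjoint paths to its sink. If $f$ is the maximum size of an $h$-route flow that respects the capacities, then every $h$-route cut has capacity at least $f/h$. Our subject is the opposite inequality.

### 1.1 Related results

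Multiroute flows go back to Kishimoto and Takeuchi [12]. Bruhn et al. [2] studied the corresponding cuts for a single source and uniform capacities. For arbitrary capacities and $h=2$, Chekuri and Khanna [4] obtained a polylogarithmic approximation. Barman and Chawla [1] improved the ratio to $O(\log^2k)$, Chuzhoy et al. [6] to $O(\log^{3/2}k)$, and Guruganesh, Sanità and Swamy [9] to $O(\log k\log\log k)$. The last three papers also treat larger $h$, but there they either assume uniform capacities or relax the connectivity threshold.

The closest work is that of Kolman and Scheideler [13], whose main theorem we reprove. For $h\le3$ they bound the minimum cut by $O(\log^4k\cdot f)$ and give an $O(\log^4k)$-approximation algorithm. (Their conference version is quoted in [6] with the exponent 3.) Their proof replaces balls by super edges and uses levels to limit how often an edge is charged. It recurses into the balls while protecting certain edges, and then repairs the result by a 2-route cut. Finally, it compares two linear relaxations by Farkas' lemma. In [14] the same authors obtain the ratio $O(h^72^{2h}\log^2k)$ for any $h$ when all pairs have a common source.

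### 1.2 Our results and techniques

We prove that every undirected instance has an $h$-route cut of capacity $O(2^h\log^2k\cdot f)$, and that for fixed $h$ such a cut can be found in polynomial time. The case $h\le3$ contains both the duality theorem and the approximation guarantee of [13], with $\log^2k$ in place of $\log^4k$. For $h\ge4$ we know of no earlier polylogarithmic bound that allows both multiple sources and arbitrary capacities.

The main idea is to charge a cut a flat price. Suppose that only cuts of capacity at most $\tau$ are of interest. After making one such cut, we can make its two sides independent for a further $2^h\tau$: on each side, we delete one best partial cut for every way of dividing the at most $h-1$ boundary vertices. If we cut only when both parts have volume $\Omega(\tau/\log k)$ in the fractional solution, the total price is $O(2^h\log k\cdot f)$. When no such cut is left, averaging shows that few of the candidate cuts still cost more than $\tau/2$. We discard those and halve $\tau$. After $O(\log k)$ halvings, we can afford a separate cut for every remaining pair.

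The argument needs no super edges, levels, recursive calls or final repair. It uses one linear relaxation and has no separate single-source case.

Several ingredients have earlier sources. Balls and volumes come from [15,8], and examining both sides of a ball comes from [1]. Lemma 1 is the usual augmenting path argument for shortest disjoint paths (cf. [16]). Keeping one optimal partial solution per boundary pattern is the idea behind mimicking networks [10,3]. Combined with splitting along small cuts that have two large sides, it is known in parameterized algorithms as recursive understanding [11,5]. The minimum cut between the two entry nodes of a ball in [13] is a precursor of Lemma 2. Cost thresholds were used for multiroute cuts in [6,9].

## 2 Minimum $h$-Route Cut Problem

Let $G=(V,E)$ be an undirected loopless graph, possibly with parallel edges, with capacities $c:E\to\mathbb R_{\ge0}$ and commodities $(s_1,t_1),\dots,(s_k,t_k)$, where $s_i\ne t_i$. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$, and $E(X)$ the set of edges with both ends in $X$. Functions on edges are extended to edge sets by summation, and we also call $c(C)$ the *cost* of $C$. Logarithms are binary, and asymptotic bounds assume $k\ge2$.

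Let $\mathcal Q$ be the set of elementary $h$-route flows of all commodities, each viewed as a set of edges. The maximum flow problem and its dual are

$$\max\Big\{h\sum_{q\in\mathcal Q}\lambda(q)\ :\ \sum_{q\ni e}\lambda(q)\le c(e)\ \ \forall e\in E,\ \ \lambda\ge0\Big\},\tag{1}$$

$$\min\Big\{\sum_{e\in E}c(e)x(e)\ :\ x(q)\ge h\ \ \forall q\in\mathcal Q,\ \ x\ge0\Big\}.\tag{2}$$

Program (1) is program (7) of [13] with its variables divided by $h$, so the optimum $f$ is the same. Fix an optimal solution $x$ of (2), and call $x(e)$ the *length* of $e$. By duality, $\sum_e c(e)x(e)=f$.

We discard the commodities that do not have $h$ edge-disjoint paths. If $f=0$, then the edges of positive length form an $h$-route cut of cost zero. We therefore assume $f>0$.

We say that $C\subseteq E$ *separates* $S\subseteq V$ from $T\subseteq V$ if there is a set $X$, called a *witness*, with

$$S\subseteq X\subseteq V\setminus T\qquad\text{and}\qquad|\delta(X)\setminus C|\le h-1 .$$

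Separation is preserved when $C$ grows and when $S$ or $T$ shrinks. By Menger's theorem, an edge set is an $h$-route cut exactly when it separates $\{s_i\}$ from $\{t_i\}$ for every $i$.

The lengths provide each commodity with a chain of candidate cuts.

**Lemma 1 (Nested Balls)** *For each commodity $i$ there are sets $B_i(r)\subseteq V$ and $C_i(r)\subseteq\delta(B_i(r))$, for $r\in[0,1)$, such that*

1. *the sets $B_i(r)$ increase with $r$, contain $s_i$ and do not contain $t_i$;*
2. *$|\delta(B_i(r))\setminus C_i(r)|\le h-1$ for every $r$;*
3. *for each edge $e$, the radii $r$ with $e\in C_i(r)$ form a possibly empty interval of length at most $x(e)$.*

*Proof* Choose edge-disjoint $s_i$–$t_i$ paths $P_1,\dots,P_h$ of minimum total length, with $P_h$ the longest. By (2), $x(P_h)\ge1$. Let $M$ be the set of edges of $P_1,\dots,P_{h-1}$. Replace each edge of $M$ by one arc of length zero, directed against its path. Replace every other edge $e$ by two opposite arcs of length $x(e)$. Let $d(v)$ be the distance from $s_i$ to $v$ in this digraph, and put

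$$B_i(r)=\{v: d(v)\le r\},\qquad C_i(r)=\delta(B_i(r))\setminus M .$$

A shortest directed $s_i$–$t_i$ path $P$ is an augmenting path for the flow $P_1,\dots,P_{h-1}$ with respect to unit capacities. Hence $M\cup P$ contains $h$ edge-disjoint $s_i$–$t_i$ paths, whose total length is at most $x(M)+d(t_i)$. Minimality gives $d(t_i)\ge x(P_h)\ge1$, and the first claim follows.

Because of the arcs of length zero, $d$ is nondecreasing along each of $P_1,\dots,P_{h-1}$. Each of these paths thus has at most one edge in $\delta(B_i(r))$, which is the second claim.

Finally, an edge $e=uv\notin M$ with $d(u)\le d(v)$ lies in $C_i(r)$ exactly when $d(u)\le r<d(v)$, and $d(v)\le d(u)+x(e)$. □

The *volume* of a set $W\subseteq V$ is

$$\operatorname{vol}(W)=\sum_{v\in W}\ \sum_{e\ni v}c(e)x(e).$$

Volumes are always taken in the original graph. They are additive over disjoint sets, and $\operatorname{vol}(V)=2f$.

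## 3 Multiple Sources

### 3.1 Independence of the Two Sides

Once a set $A$ has been cut off, paths between its vertices may still leave it through the $h-1$ remaining edges. A later cut may therefore need edges outside $A$. The next lemma provides for all such needs in advance, as long as the later cuts are cheap.

**Lemma 2 (Independence)** *Let $A\subseteq V$ and $F\subseteq E$ satisfy $|\delta(A)\setminus F|\le h-1$, and let $\tau\ge0$. There is a set $D_A\subseteq E$ of cost at most $2^{h-1}\tau$ with the following property. If $S,T\subseteq A$, $c(C)\le\tau$ and $F\cup C$ separates $S$ from $T$, then $F\cup D_A\cup(C\cap E(A))$ also separates $S$ from $T$.*

*Proof* Let $E'=E\setminus(F\cup E(A))$, and let $Z$ be the set of vertices of $A$ incident with $E'$. An edge of $E'$ with an end in $A$ belongs to $\delta(A)\setminus F$, so $|Z|\le h-1$.

For each $J\subseteq Z$, consider the pairs $(Y,D)$ with $Y\subseteq V$, $Y\cap Z=J$, $D\subseteq E$ and $c(D)\le\tau$. One such pair is $(J,\emptyset)$. Among them choose a pair $(Y^J,D^J)$ that minimizes

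$$|(\delta(Y)\cap E')\setminus D|.\tag{3}$$

Let $D_A$ be the union of the sets $D^J$, of which there are at most $2^{h-1}$.

Given $S$, $T$ and $C$, let $X$ witness that $F\cup C$ separates $S$ from $T$. Put

$$J=X\cap Z,\qquad X'=(X\cap A)\cup(Y^J\setminus A).$$

The set $X'$ agrees with $X$ on $A$, so $S\subseteq X'\subseteq V\setminus T$. It agrees with $Y^J$ on $Z\cup(V\setminus A)$, which contains both ends of every edge of $E'$. Hence the number of edges of $\delta(X')$ outside $F\cup D_A\cup(C\cap E(A))$ is at most

$$|(\delta(X)\cap E(A))\setminus(F\cup C)|+|(\delta(Y^J)\cap E')\setminus D^J| .$$

The pair $(X,C)$ was among those considered for $J$, so the second term is at most $|(\delta(X)\cap E')\setminus C|$. The sum is therefore at most $|\delta(X)\setminus(F\cup C)|\le h-1$. □

### 3.2 Approximating $h$-Route Cuts

Let $L=\lceil\log(2k)\rceil$. The sets of Lemma 1 are computed once and never change. The algorithm maintains a set $F$ of deleted edges, a threshold $\tau$, and a partition of $V$ into *regions*.

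Commodity $i$ is *active* if $s_i$ and $t_i$ lie in the same region, which we then denote by $U_i$. Each active commodity has a set $\mathcal R_i\subseteq[0,1)$ of *good* radii. We restrict its balls and cuts to its current region by writing

$$S_i(r)=U_i\cap B_i(r),\qquad T_i(r)=U_i\setminus B_i(r),\qquad K_i(r)=C_i(r)\cap E(U_i).$$

**Algorithm**

1. Let $F=\emptyset$ and $\tau=2f$, and let $V$ be the only region. For each $i$, let $\mathcal R_i=\{r: c(C_i(r))\le\tau\}$.
2. Perform the following *phase* $L$ times.
   - While there are an active $i$ and a radius $r\in\mathcal R_i$ such that both $S=S_i(r)$ and $T=T_i(r)$ have volume at least $\tau/(10L)$, perform a *split*:
     - add $K_i(r)$ to $F$;
     - find a witness $A$ that $F$ separates $S$ from $T$;
     - obtain $D_A$ and $D_{V\setminus A}$ from Lemma 2 for the current $F$ and $\tau$, and add both to $F$;
     - replace the region $U_i$ by the regions $S$ and $T$.
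   - For each active $i$, remove from $\mathcal R_i$ all $r$ with $c(K_i(r))>\tau/2$. Then halve $\tau$.
3. For each active $i$, choose any $r\in\mathcal R_i$ and add $K_i(r)$ to $F$. Return $F$.

The sets $K_i(r)$ can only shrink, so at all times

$$c(K_i(r))\le\tau\qquad\text{for every active } i \text{ and every } r\in\mathcal R_i .\tag{4}$$

Three lemmas make up the analysis. They concern the correctness of the splits, their cost, and the supply of good radii.

**Lemma 3** *The witness required by a split always exists. The following properties hold initially and are preserved by every split and by the end of every phase.*

*(a) If $j$ is not active, then $F$ separates $\{s_j\}$ from $\{t_j\}$.*

*(b) If $j$ is active and $\rho\in\mathcal R_j$, then $F\cup K_j(\rho)$ separates $S_j(\rho)$ from $T_j(\rho)$.*

*Proof* Initially all commodities are active, and (b) holds with the witness $B_j(\rho)$. Removing radii harms neither property.

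Consider a split of $U=U_i$ into $S$ and $T$. By (b) for $i$ and $r$, the witness $A$ exists once $K_i(r)$ has been added to $F$. It satisfies $U\cap A=S$ and $U\setminus A=T$. Since $F$ only grows, we need to check just the commodities $j$ with both terminals in $U$.

If one terminal lies in $S$ and the other in $T$, then $A$ or its complement witnesses (a).

Suppose that both lie in $S$. Let $\rho\in\mathcal R_j$, and let $C$ be the set $K_j(\rho)$ before the split. By (b), $F\cup C$ separates $S\cap B_j(\rho)$ from $S\setminus B_j(\rho)$. Both sets lie in $A$, and $c(C)\le\tau$ by (4). By Lemma 2, they are also separated by $F\cup D_A\cup(C\cap E(A))$. Now

$$C\cap E(A)=C_j(\rho)\cap E(U)\cap E(A)=C_j(\rho)\cap E(S)$$

is the new set $K_j(\rho)$, so (b) holds after the split.

If both terminals lie in $T$, the same argument applies with $V\setminus A$ in place of $A$. □

**Lemma 4** *The edges added to $F$ in one phase cost at most $20(2^h+1)Lf$.*

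*Proof* Consider the regions that are created during the phase and are present at its end. They are disjoint, each has volume at least $\tau/(10L)$, and there are at least as many of them as there were splits. As $\operatorname{vol}(V)=2f$, the phase has at most $20Lf/\tau$ splits. By (4) and Lemma 2, each split costs at most $\tau+2\cdot2^{h-1}\tau$. □

**Lemma 5** *If commodity $i$ is active in Step 3, then $\mathcal R_i$ has measure at least $1/10$.*

*Proof* By Lemma 1, $\int_0^1c(C_i(r))\,\mathrm dr\le f$. Markov's inequality shows that $\mathcal R_i$ starts with measure at least $1/2$.

Consider the moment when the while loop of a phase stops. Let $\mathcal R'$ be the set of good radii $r$ with $\operatorname{vol}(S_i(r))<\tau/(10L)$, and let $W$ be the union of the sets $S_i(r)$ over $r\in\mathcal R'$. These sets form a finite chain, so $\operatorname{vol}(W)<\tau/(10L)$. For $r\in\mathcal R'$, every edge of $K_i(r)$ has an end in $S_i(r)\subseteq W$. The third claim of Lemma 1 gives

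$$\int_{\mathcal R'}c(K_i(r))\,\mathrm dr\ \le\sum_{e\text{ incident with }W}c(e)x(e)\ \le\ \operatorname{vol}(W)\ <\ \frac{\tau}{10L}.$$

Since the loop has stopped, every other good radius has $\operatorname{vol}(T_i(r))<\tau/(10L)$. The sets $T_i(r)$ also form a chain, and every edge of $K_i(r)$ has an end in $T_i(r)$. The same bound therefore holds for the integral over $\mathcal R_i\setminus\mathcal R'$. Thus

$$\int_{\mathcal R_i}c(K_i(r))\,\mathrm dr\le\frac{\tau}{5L}.$$

By Markov's inequality, the radii removed in this phase have measure at most $2/(5L)$. After $L$ phases, the remaining measure is at least $1/2-2/5=1/10$. □

### 3.3 Putting it Together

**Theorem 1** *For every $h\ge1$ and every undirected instance with $k$ commodities, the algorithm returns an $h$-route cut of cost at most*

$$\big(20(2^h+1)\lceil\log(2k)\rceil^2+1\big)\,f .$$

*For fixed $h$ and rational capacities, it runs in polynomial time.*

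*Proof* By Lemma 5, Step 3 can be carried out. For active $i$ we have $s_i\in S_i(r)$ and $t_i\in T_i(r)$, so Lemma 3 shows that the output separates every pair.

By Lemma 4, the phases cost at most $20(2^h+1)L^2f$ in total. In Step 3 we have $\tau=2f/2^L\le f/k$, so by (4) this step costs at most $f$.

We turn to the running time. Shortest systems of $h$ edge-disjoint paths are minimum-cost flows. This gives the paths of Lemma 1, and also a separation oracle for solving (2) by the ellipsoid method. For each $i$, the distances in Lemma 1 divide $[0,1)$ into at most $|V|$ intervals on which $B_i(r)$ and $C_i(r)$ are constant, and $\mathcal R_i$ is always a union of these intervals. There are fewer than $|V|$ splits in total, and each witness $A$ is found as a minimum cut in $G-F$ with unit capacities.

It remains to minimize (3) for a given $J$. The pair $(J,\emptyset)$ shows that the minimum is at most $h-1$. Go through the sets $N\subseteq E'$ with $|N|\le h-1$ in order of increasing size. For each of them, compute a set $Y$ with $Y\cap Z=J$ that minimizes the cost of $D=(\delta(Y)\cap E')\setminus N$. This is an ordinary minimum cut problem. The first pair $(Y,D)$ with $c(D)\le\tau$ minimizes (3). □

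## 4 Duality of Multicommodity Multiroute Flows and Cuts

The algorithm rounds the dual of the flow program itself, so the duality theorem follows at once.

**Corollary 1 (Approximate duality)** *Let $h\ge1$, and let $f$ be the maximum size of an $h$-route flow in an undirected graph with non-negative capacities and $k$ commodities. The minimum capacity of an $h$-route cut is at least $f/h$ and at most $O(2^h\log^2k\cdot f)$. In particular, for $h\le3$ it is $O(\log^2k\cdot f)$. For every fixed $h$, the minimum $h$-route cut can be approximated within a factor of $O(\log^2k)$ in polynomial time.*

*Proof* An $h$-route cut $F$ meets every $q\in\mathcal Q$. For an optimal solution $\lambda$ of (1), we therefore have

$$\frac fh=\sum_{q\in\mathcal Q}\lambda(q)\le\sum_{e\in F}\sum_{q\ni e}\lambda(q)\le c(F).$$

The upper bound is Theorem 1. Together, the two bounds show that the algorithm has approximation ratio $O(h2^h\log^2k)$. □

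The factor $2^h$ comes only from the enumeration of the sets $J$ in Lemma 2. We do not know whether it can be replaced by a polynomial in $h$.
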